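\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{\Large Quantum Approximate Diagonalization\\ by Coherent Sorting of Eigenvectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

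\begin{document}
\maketitle

\begin{abstract}
Some quantum algorithms assume an oracle that maps an index to an eigenvector of a Hamiltonian. We construct an approximate oracle of this kind, sorted by energy, from a block-encoding of an $n\times n$ Hamiltonian $H$. It is a fixed, reusable unitary, implemented with high probability by a randomly chosen circuit.

If every window of width $\eps/2$ between the extreme eigenvalues contains a fraction $\rho$ of the spectrum, then $\poly(\log n,1/\eps,1/\rho)$ gates and queries diagonalize $H$ to error $\eps$ in operator norm. For arbitrary $H$, $\poly(\log n,1/\eps)$ gates and queries do so in normalized trace norm, and $\sqrt{nk}\cdot\poly(\log n,1/\eps)$ queries give an approximate eigenbasis for the $k$ lowest levels. A topological lower bound shows that our query complexity for operator-norm diagonalization is optimal in a neighborhood of every spectrum, up to a factor $\poly(\log n,1/\eps)$ and a constant rescaling of $\eps$.
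\end{abstract}

\section{Introduction}

A quantum computer finds the smallest of $n$ numbers with $O(\sqrt n)$ queries~\cite{DH96}, and the $k$ smallest with $O(\sqrt{nk})$ queries~\cite{DHHM06}. The first result extends to numbers that can only be estimated, which gives an algorithm for the ground energy of a Hamiltonian~\cite{vAGGdW20}. Gao, Ji, and Wang~\cite{GJW24} extended the second result in the same way and applied it to the $k$ lowest energies. Their application needs an extra input, a unitary $U_{\mathrm{basis}}$ that prepares the $i$-th eigenvector from the index $i$. They ask whether the energies can be approximated without it.

This input is a much stronger resource than a list of energies. It gives every eigenvector a classical address. With it, one can prepare many copies of a chosen eigenvector, superpose eigenvectors, and treat the Hamiltonian as a table of numbers. Phase estimation on an arbitrary state provides no such addresses. We therefore study the following question.
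\begin{center}
\textit{What does it cost to build the eigenbasis oracle from the Hamiltonian?}
\end{center}

One might expect the cost to be polynomial in $n$, since an eigenbasis has about $n^2$ parameters and neighboring levels are typically about $1/n$ apart. We show that, once a small backward error is allowed, closely spaced levels make the problem easier. The cost is governed by the part of the spectrum that contains the \emph{fewest} eigenvalues. If no part is sparse, the cost is polynomial in the number of qubits.

\subsection{Approximate Diagonalization and Sorting Unitaries}

Let $H$ have eigenvalues $-1\le\lambda_1\le\dots\le\lambda_n\le1$, and put $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. A unitary $V$ \emph{$\eps$-diagonalizes} $H$ if
\[
\|V^\dagger HV-\Lambda\|\le\eps .
\]
Its columns are then an exact sorted eigenbasis of $V\Lambda V^\dagger$, a Hamiltonian within $\eps$ of $H$. They need not be close to individual eigenvectors of $H$.

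The first column of such a $V$ is a low-energy state, so $V$ cannot be cheap for every $H$. To obtain a statement about all Hamiltonians, we also allow an error in the index. For $\kappa\ge1$, let
\begin{equation}\label{eq:slack}
g_i=\left\lfloor\frac{\sqrt{i(n+1-i)}}{\kappa}+\frac{n}{\kappa^2}\right\rfloor .
\end{equation}
We call $V$ a \emph{$(\kappa,\eps)$-sorting unitary} for $H$ if
\begin{equation}\label{eq:sort}
\diag(\lambda_{i-g_i})_{i=1}^n-\eps I\ \preceq\ V^\dagger HV\ \preceq\ \diag(\lambda_{i+g_i})_{i=1}^n+\eps I .
\end{equation}
Throughout, $\lambda_j$ means $\lambda_1$ for $j<1$ and $\lambda_n$ for $j>n$. These are operator inequalities, so they also constrain every superposition of columns.

\subsection{Main Results}

Our circuits are chosen by a classical random seed that is independent of $H$. Once a good seed is fixed, every run implements the same unitary, to an error $\delta$ that costs only $\poly(\log(1/\delta))$. In this introduction, the seed is good with probability $0.99$ and $\delta$ is a small constant.

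\begin{theorem}[Coherent Sorting, informal version of Theorem~\ref{thm:sort}]\label{thm:intro-sort}
For every block-encoded Hamiltonian and every $\kappa\ge1$, a $(\kappa,\eps)$-sorting unitary can be implemented with either of the following costs.
\begin{itemize}
\item \textsc{Queries}: $\kappa\cdot\poly(\log n,1/\eps)$ queries, with unrestricted other gates.
\item \textsc{Gates}: $\poly(\kappa,\log n,1/\eps)$ queries and two-qubit gates.
\end{itemize}
\end{theorem}

To describe the cost of diagonalization, define the \emph{bottleneck} of a spectrum at scale $s$ by
\begin{equation}\label{eq:bottleneck}
\Phi_s(\lambda)=\max\left\{\frac{\sqrt{j(n+1-i)}}{j-i}\ :\ 1\le i<j\le n,\ \lambda_j-\lambda_i>s\right\},
\end{equation}
with $\max\emptyset=0$. It is at most $1/\rho$ if every open subinterval of $[\lambda_1,\lambda_n]$ of length $s$ contains at least $\rho n$ eigenvalues. A gap wider than $s$ in the middle of the spectrum makes it of order $n$.

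\begin{theorem}[Complexity of Diagonalization, informal version of Corollary~\ref{cor:tight}]\label{thm:intro-tight}
Fix any spectrum $\lambda$. Let $T$ be the number of queries needed to $\eps$-diagonalize every Hamiltonian whose sorted eigenvalues are within $\eps/8$ of $\lambda$. Then
\[
\Omega\big(\eps^{3/2}\,\Phi_{5\eps}(\lambda)\big)\ \le\ T+1\ \le\ \big(1+\Phi_{\eps/4}(\lambda)\big)\cdot\poly(\log n,1/\eps).
\]
\end{theorem}

All hard instances in the lower bound share one spectrum, which the algorithm knows exactly. The difficulty thus lies in producing the basis. We know of no earlier method that diagonalizes a general class of black-box Hamiltonians in operator norm with $n^{o(1)}$ queries. Section~\ref{sec:compare} discusses the closest work.

\subsection{Techniques}

We run the classical QR algorithm in the form of orthogonal iteration~\cite{Wat82,Sym82}. Take a random unitary $U$, and let $P_r(t)$ project onto the span of the first $r$ columns of $e^{-tH/2}U$. These projectors are exactly nested in $r$. At time $t\approx\eps^{-1}\log n$ they approximately sort the spectrum. However, $e^{-tH/2}$ then has condition number up to $n^{\Theta(1/\eps)}$. Computing each iterate from the previous one also has a cost exponential in $t$.

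We instead implement $P_r(t)$ directly. Apply a smooth energy filter, written as a reflection on the system and one extra qubit. Feed the part with a flipped qubit back in, after reflecting it about the first $r$ columns of $U$. This loop is a \emph{transducer} in the sense of Belovs, Jeffery, and Yolcu~\cite{BY23,BJY24}, and we show that its action is exactly $2P_r(t)-I$. No spectral gap is involved.

The cost of the loop is determined by a least singular value. Let $F=(I+e^{tH-z})^{-1}$, choose $z$ so that $\tr F=r$, and put $\nu=\tr F(I-F)$. Adapting the analysis of randomized range finders~\cite{HMT11}, we bound the cost by about $\sqrt{r(n-r)}/(\nu+1)$. The key point is that $\nu=dr/dz$, while $z$ ranges over an interval of length $O(t+\log n)$. Hence $\nu$ is large for a slightly randomized rank $r$, whatever $H$ is.

Projectors alone do not give a basis. We obtain one by carrying the columns of $U$ from time $t$ to time $t+1$. Each step is the polar factor of a matrix of condition number at most $e$, built from the projectors at these two times. Since no step calls an earlier one, the costs add.

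For the lower bound, a Chern class forces the circuit to fail somewhere on each projective space in a certain family of inputs. A chaining argument shows that a circuit with few queries behaves almost the same at all points of a random such space. It therefore fails on a typical input.

\subsection{Applications}

The following consequences are proved in Section~\ref{sec:apps}.

\subparagraph*{Polynomial-Size Diagonalizing Circuits.}
If $\Phi_{\eps/2}\le\poly(\log n,1/\eps)$, then $H$ is $\eps$-diagonalized with $\poly(\log n,1/\eps)$ gates and queries. For an arbitrary $H$, the same resources suffice in normalized trace norm. They also suffice in operator norm for $H\oplus D_0$, where $D_0$ is one fixed diagonal matrix and the direct sum costs one qubit.

\subparagraph*{An Eigenbasis for the $k$ Lowest Levels.}
For an arbitrary $H$, an oracle for $k$ orthonormal, sorted, approximate lowest eigenvectors costs $\sqrt{nk}\cdot\poly(\log n,1/\eps)$ queries per use. Up to the polynomial factor, this equals the cost of one run of the algorithm of~\cite{GJW24}, which takes an eigenbasis as given.

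\section{Preliminaries}

\subsection{Notations}

The dimension $n\ge4$ is a power of two, and $\Pi_r=\sum_{i\le r}\ket i\bra i$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $N(x)=|\{i\in[n]:\lambda_i\le x\}|$. For $y\in\C^n$, the numbers $y_i$ are its coordinates in a sorted eigenbasis of $H$. The letter $C$ denotes a sufficiently large absolute constant.

We take $\eps,\zeta,\delta\in(0,1/2]$. Without arguments, $\poly$ denotes a polynomial in $\log n$, $1/\eps$, $1/\zeta$ and $\log(1/\delta)$. Gate counts may also depend polynomially on the number of ancillas of the input oracle. Real parameters are stored with $\poly$ bits, and we suppress the negligible rounding errors.

For $x\in[0,n]$, let $\theta(x)=\arcsin\sqrt{x/n}$. If $\Delta=|\theta(x')-\theta(x)|$, then
\begin{equation}\label{eq:angle}
n\sin^2\Delta\ \le\ |x'-x|\ \le\ 2\Delta\sqrt{x(n-x)}+n\Delta^2 .
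\end{equation}
The left side follows from $\sin^2\alpha-\sin^2\alpha'=\sin(\alpha+\alpha')\sin(\alpha-\alpha')$, and the right side from Taylor's theorem.

\subsection{Concepts in Quantum Computing}

A unitary $U_H$ is a \emph{block-encoding} of $H$ if $(\bra0\otimes I)U_H(\ket0\otimes I)=H$. A query is a possibly controlled use of $U_H$ or $U_H^\dagger$.

\begin{theorem}[Singular Value Transformation~\cite{GSLW19}]\label{thm:qsvt}
Products of block-encoded matrices, and linear combinations whose coefficients have absolute sum at most $1$, can be block-encoded with one use of each. Moreover:
\begin{enumerate}
\item If a polynomial $f$ of degree $d$ satisfies $|f|\le1/2$ on $[-1,1]$, then $f(H)$ can be block-encoded with $O(d)$ queries.
\item If a block-encoded square matrix has least singular value at least $\sigma$, its unitary polar factor can be implemented with error $\delta$ by $O(\sigma^{-1}\log(1/\delta))$ uses of the encoding and its inverse.
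\end{enumerate}
The additional gates can be computed in time polynomial in the number of uses, the number of qubits, and the number of bits of precision.
\end{theorem}

For $t\ge0$ and $z\in\mathbb R$, define
\[
\Sigma_{t,z}=e^{z-tH},\qquad F_{t,z}=\Sigma_{t,z}(I+\Sigma_{t,z})^{-1},\qquad \nu_{t,z}=\tr F_{t,z}(I-F_{t,z}),
\]
and the unitary \emph{filter}
\[
G_{t,z}=\begin{pmatrix}a&-b\\ b&a\end{pmatrix},\qquad a=F_{t,z}^{1/2},\quad b=(I-F_{t,z})^{1/2}.
\]
The functions $(1+e^{\pm(tx-z)})^{-1/2}$ are holomorphic and bounded by $1$ on $|\operatorname{Im}x|<1/(t+1)$. Truncating their Chebyshev series and applying Theorem~\ref{thm:qsvt} implements $G_{t,z}$ with $\widetilde O(t+1)$ queries. The dependence on the error is polylogarithmic, so we treat the filter as exact.

The next lemma is the random-shift idea of Ta-Shma~\cite{TS13}, applied to a single number.

\begin{lemma}[Consistent Counting]\label{lem:count}
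There is a circuit $\mathsf{Count}(t,z,\gamma)$, chosen by a random seed and making $\widetilde O((t+1)/(\gamma\eta))$ queries, with the following property. With probability at least $1-\eta$ over the seed, there is one number within $\gamma$ of $\theta(\tr F_{t,z})$ that it outputs with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Apply the filter to $\ket0$ and half of a maximally entangled state. The first qubit is $0$ with probability $\tr F_{t,z}/n$. Amplitude estimation~\cite{BHMT02} and a median give $\theta(\tr F_{t,z})$ within $\gamma\eta/8$, except with probability $\delta$. Round to a grid of spacing $\gamma$ whose uniformly random offset is the seed. All accurate estimates round to the same point unless the true angle is within $\gamma\eta/8$ of a rounding boundary. That has probability less than $\eta$.
\end{proof}

\section{Eigenbasis Oracles}

\begin{definition}[Seeded Implementation]
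A circuit $\mathcal C$ \emph{implements} a unitary $V$ on $\C^n$ \emph{with error $\delta$} if
\[
\|\mathcal C(\ket0\otimes\psi)-\ket0\otimes V\psi\|\le\delta
\]
for all unit vectors $\psi$. A \emph{seeded circuit} is a distribution over oracle circuits that does not depend on the oracle. The unitary it implements may depend on both the seed and the oracle.
\end{definition}

The ancillas are restored, so we also obtain $V^\dagger$ and controlled versions. Copying an index and applying $V$ gives $\ket i\ket0\mapsto\ket i\,V\ket i$, which is the format of $U_{\mathrm{basis}}$.

Condition~\eqref{eq:sort} extends the entrywise guarantee of~\cite{GJW24}. Suppose that $H$ is diagonal, $V$ is a permutation, and all $g_i=0$. Then the first $k$ columns form a weak $(k,\eps)$-approximate minimum index set, for every $k$.

\subsection{Comparisons of Different Approaches}\label{sec:compare}

\subparagraph*{Phase Estimation.}
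Phase estimation attaches energies to states, but it does not select a basis inside an energy window. Hillery and Bu\v zek~\cite{HB01} apply it to a singlet state to produce one copy of each eigenstate. Rall~\cite{Ral21} shows that a coherent estimate cannot be deterministic at all energies, and introduces a rounding promise that excludes eigenvalues near the boundaries. We need no such promise, because our projectors do not have to commute with $H$.

\subparagraph*{Tomography.}
Learning an $n$-dimensional unitary such as $e^{iH}$ takes $\Theta(n^2/\eps)$ queries~\cite{HKOT23}. Chen, Gily\'en, and de Wolf~\cite{CGdW24} learn a $k$-dimensional subspace with $\widetilde O(nk/\eps)$ reflections. These methods output classical descriptions, which ours does not.

\subparagraph*{Iterative Methods.}
The closest work in aim is Gluza's double-bracket algorithm~\cite{Glu24}, which also compiles one circuit that diagonalizes $H$. Its depth grows exponentially in the number of iterations. It was recently adapted to several excited states~\cite{AKW26}. Quantum randomized subspace iteration~\cite{SCBK26} uses random rotations to obtain states that span a degenerate eigenspace. Polar factors as a quantum primitive are studied in~\cite{GSLW19,QR21}.

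\section{Filtered Random Subspaces}\label{sec:filtered}

\begin{definition}
A positive definite matrix $\Sigma$ is \emph{$W$-adapted} to a projector $Q$ if
\[
\|y\|^2\le W\langle y,\Sigma y\rangle\ \text{ for } y\in\ran Q,
\qquad
\|y\|^2\le W\langle y,\Sigma^{-1}y\rangle\ \text{ for } y\in\ker Q .
\]
\end{definition}

The condition number of $\Sigma$ may be far larger than $W$. The cost in the next proposition depends only on $W$.

\begin{proposition}[Reflection about a Filtered Subspace]\label{prop:reflect}
Let $\Sigma=\Sigma_{t,z}$ be $W$-adapted to $Q$, and let $P$ project onto $e^{-tH/2}\ran Q$. For any power of two $K$, one can block-encode a matrix within $\sqrt{W/K}$ of $2P-I$, with $O(K)$ controlled uses of $G_{t,z}^{\pm1}$ and $2Q-I$.
\end{proposition}

\begin{proof}
We have $\ran P=\Sigma^{1/2}\ran Q$, $\ker P=\Sigma^{-1/2}\ker Q$ and $\Sigma^{1/2}=ab^{-1}$. The reflection $R=G_{t,z}(I\oplus-I)G_{t,z}^\dagger$ fixes every vector $(aw,bw)$ and negates every vector $(bw,-aw)$. Put $S=(I\oplus(2Q-I))R$.

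If $v=\Sigma^{1/2}y$ with $y\in\ran Q$, taking $w=b^{-1}y$ gives $S(v,y)=(v,y)$. If $v=\Sigma^{-1/2}y$ with $y\in\ker Q$, taking $w=a^{-1}y$ gives $S(v,-y)=(-v,-y)$. In both cases $\|y\|^2\le W\|v\|^2$. The two cases are orthogonal in each component. So every $v$ has a vector $c$ with
\[
S(v,c)=((2P-I)v,c),\qquad \|c\|^2\le W\|v\|^2 .
\]

We now use the catalyst construction of~\cite{BY23,BJY24}. On the direct sum of $K+1$ copies of $\C^n$, apply $S$ to copy $l$ and the last copy, for $l=1,\dots,K$ in turn. This maps $K^{-1/2}(v,\dots,v,c)$ to $K^{-1/2}(v',\dots,v',c)$, where $v'=(2P-I)v$. Removing $c$ from the input changes the output by $\|c\|/\sqrt K$. The compression of this circuit to the subspace $\{K^{-1/2}(v,\dots,v,0)\}$ is therefore the required block.
\end{proof}

Let $Q_r=U\Pi_rU^\dagger$, where $0<r<n$, and let $\eta\in(0,1/2]$. The next three statements are proved in Appendix~\ref{app:random}. Both lemmas have a \emph{mirror version}, obtained by replacing $H$, $Q_r$ and $r$ with $-H$, $I-Q_r$ and $n-r$.

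\begin{lemma}[Weighted Overlap]\label{lem:overlap}
Let $U$ be Haar random, $0\le p\le n-r$, $m=r+p$, and $w_1\ge\dots\ge w_m>0$. With probability at least $1-\eta$, every $y\in\ran Q_r$ satisfies
\[
\|y\|^2\le C\eta^{-\frac1{p+1}}\ln\frac2\eta\cdot(n-r)\left(\frac{\sum_{i\le m}w_i^{-1}}{(p+1)^2}+\frac1{(p+1)w_m}\right)\sum_{i\le m}w_i|y_i|^2 .
\]
\end{lemma}

Call $z$ \emph{balanced} for $(r,t)$ if $|\tr F_{t,z}-r|\le(\nu_{t,z}+1)/2$.

\begin{proposition}[Cost at a Balanced Filter]\label{prop:balanced}
Let $z$ be balanced for $(r,t)$, and put $z'=z+\frac12\ln\frac{n-r}r$. With probability at least $1-2\eta$ over a Haar random $U$, the matrix $\Sigma_{t,z'}$ is $W$-adapted to $Q_r$ for
\[
W=O(\eta^{-2}\log^2n)\cdot\frac{\sqrt{r(n-r)}}{\nu_{t,z}+1}.
\]
\end{proposition}

\begin{lemma}[Overlap for Random Circuits]\label{lem:design}
Suppose $\rho n\ge\ln(n/\eta)$, and let $s=\lceil C\rho^{-2}\ln^2(n/\eta)\rceil$. There is a random circuit $U$ of size $s^{O(1)}$, independent of $H$, with the following property. For each $r$ and $p$ with $\rho n\le p+1\le n-r+1$, with probability at least $1-12\eta$, every $y\in\ran Q_r$ satisfies $\|y\|^2\le s\sum_{i\le r+p}|y_i|^2$.
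\end{lemma}

\section{Quantum Algorithm for Sorting Eigenvectors}

Let $P_r(t)$ project onto $e^{-tH/2}\ran Q_r$, with $P_0(t)=0$ and $P_n(t)=I$. For ranks $0=r_0<r_1<\dots<r_J=n$, define
\[
E_j(t)=P_{r_j}(t)-P_{r_{j-1}}(t),\qquad M_t=\sum_{j=1}^JE_j(t+1)\,e^{-H/2}\,E_j(t).
\]
For each $t$, the $E_j(t)$ are mutually orthogonal projectors that sum to $I$.

\begin{proposition}[One QR Step]\label{prop:qr}
The singular values of $M_t$ lie in $[e^{-1/2},e^{1/2}]$. Its unitary polar factor $O_t$ satisfies $O_tE_j(t)O_t^\dagger=E_j(t+1)$ for all $j$.
\end{proposition}

\begin{proof}
The matrix $A=e^{-H/2}$ maps $\ran P_r(t)$ onto $\ran P_r(t+1)$. Hence
\[
E_j(t+1)AE_j(t)=\big(I-P_{r_{j-1}}(t+1)\big)AE_j(t),
\qquad E_j(t)A^{-1}P_{r_{j-1}}(t+1)=0 .
\]
It follows that $M_t^{-1}=\sum_jE_j(t)A^{-1}E_j(t+1)$. Thus $M_t$ and $M_t^{-1}$ are orthogonal direct sums of blocks of norm at most $e^{1/2}$. Finally, $M_tE_j(t)=E_j(t+1)M_t$, and $M_t^\dagger M_t$ commutes with $E_j(t)$. This gives the claim for $O_t=M_t(M_t^\dagger M_t)^{-1/2}$.
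\end{proof}

We may assume $\kappa\le2n$, since all $g_i$ vanish at $\kappa=2n$. Algorithm~\ref{alg:sort} uses the parameters
\[
h=\frac\eps6,\qquad \gamma=\frac1{16\kappa},\qquad \beta=\left\lceil\frac C\eps\ln\frac n{\eps\zeta}\right\rceil,\qquad X=h\mathbb Z\cap[-1-2h,1+2h].
\]
It places two ranks near each energy in $X$, one a little below the estimated count and one a little above it.

\begin{algorithm}[ht]
\caption{$\mathsf{Sort}(U_H,\kappa,\eps,\zeta,\delta)$}\label{alg:sort}
\begin{algorithmic}[1]
\REQUIRE An input register $\C^n$. The seed consists of a random unitary $U$, a uniform $u\in[2\gamma,3\gamma]$, and a seed for each call to $\mathsf{Count}$, all independent.
\ENSURE A $(\kappa,\eps)$-sorting unitary is applied to the input register.
\STATE For $x\in X$, compute $\hat\theta_x\gets\mathsf{Count}(\beta,\beta x,\gamma/2)$ and $\vartheta_x^\pm\gets\hat\theta_x\pm u$.
\STATE Let $r_x^\pm$ be the integer nearest to $n\sin^2\vartheta_x^\pm$, with the angle clipped to $[0,\pi/2]$. List the distinct values among $0$, $n$ and all $r_x^\pm$ as $r_0<\dots<r_J$.
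\STATE For $0<j<J$ and $t=0,\dots,\beta$, find a balanced $z$ for $(r_j,t)$ by bisection with $\mathsf{Count}$.
\STATE Apply $U$ to the input register.
\FOR{$t=0,\dots,\beta-1$}
\STATE Block-encode an approximation of $M_t$ using Proposition~\ref{prop:reflect}, and apply its polar factor.
\ENDFOR
\STATE Uncompute Lines 1--3.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Coherent Sorting]\label{thm:sort}
Let $\kappa\ge1$. For each of the following costs there is a seeded circuit that, for every block-encoded Hamiltonian $H$, with probability at least $1-\zeta$ implements a $(\kappa,\eps)$-sorting unitary for $H$ with error $\delta$:
\begin{enumerate}
\item[(a)] $\kappa\cdot\poly$ queries;
\item[(b)] $\kappa^{O(1)}\cdot\poly$ queries and two-qubit gates.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sort}. Part (a) takes $U$ Haar random, and part (b) takes $U$ from Lemma~\ref{lem:design}.

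\section{Lower Bounds for a Known Spectrum}

In this section the oracle is
\[
O(H)=\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}.
\]
A seeded circuit \emph{succeeds} on $H$ if, with probability at least $2/3$, it implements a unitary of the required kind with error $1/10$. The circuit may depend on the spectrum.

\begin{proposition}[Cost of a Frame]\label{prop:frame}
Fix a spectrum $\lambda$ and indices $i<j$ with $\lambda_{j-1}<\lambda_j$. Suppose that some eigenvalue below $\lambda_j$ has multiplicity $m_a\ge j-i$, and that some eigenvalue at least $\lambda_j$ has multiplicity $m_b$. Let $P(H)$ project onto the $j-1$ lowest eigenvectors. Suppose that a $T$-query seeded circuit succeeds, on every $H$ with spectrum $\lambda$, in implementing a unitary $V$ with $\|(I-P(H))V\Pi_i\|\le1/4$. Then
\[
T+1=\Omega\big(\sqrt{m_am_b}/(j-i)\big).
\]
\end{proposition}

\begin{theorem}[Lower Bound for Diagonalization]\label{thm:lower}
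Let $\lambda$ take $d$ distinct values. If a $T$-query seeded circuit succeeds in $\eps$-diagonalizing every $H$ with spectrum $\lambda$, then $T+1=\Omega(\Phi_{4\eps}(\lambda)/d^{3/2})$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:lower}.

\section{Applications}\label{sec:apps}

Unless stated otherwise, the implementations below have error $\delta$ and hold with probability at least $1-\zeta$ over the seed. Let $\Lambda^-$ and $\Lambda^+$ denote the left and right sides of~\eqref{eq:sort}.

\subsection{Approximate Diagonalization}

\begin{theorem}\label{thm:diag}
Let $H$ be a block-encoded Hamiltonian.
\begin{enumerate}
\item[(i)] Given a bound $\Phi\ge\max\{1,\Phi_{\eps/2}(\lambda)\}$, one can $\eps$-diagonalize $H$ with $\Phi\cdot\poly$ queries, or with $\Phi^{O(1)}\cdot\poly$ queries and gates.
\item[(ii)] With $\poly$ queries and gates, one can $\eps$-diagonalize $H\oplus D_0$, where $D_0=\diag(\cos(\pi l/n))_{l=0}^{n-1}$.
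\item[(iii)] With $\poly$ queries and gates, one can implement a unitary $V$ with $\frac1n\|V^\dagger HV-\Lambda\|_1\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use Theorem~\ref{thm:sort} with $\kappa=2\Phi$ and precision $\eps/2$. If $\lambda_j-\lambda_i>\eps/2$, then $j-i\ge2\sqrt{j(n+1-i)}/\kappa$. Since $j(n+1-i)\ge n(j-i)$, we also get $j-i\ge4n/\kappa^2$. So $g_i$ and $g_j$ are both at most $\frac34(j-i)$. It follows that $|\lambda_{l\pm g_l}-\lambda_l|\le\eps/2$ for every $l$, and~\eqref{eq:sort} gives the claim.

(ii) The matrix $D_0$ has an exact block-encoding made of $\log_2n$ controlled rotations. An open subinterval of $[-1,1]$ longer than $\eps/2$ contains at least $\lfloor\eps n/(2\pi)\rfloor$ of its entries. Hence $H\oplus D_0$ has $\Phi_{\eps/2}\le4\pi/\eps$, and (i) applies.

(iii) Use Theorem~\ref{thm:sort} with $\kappa=32/\eps$ and precision $\eps/8$. Let $g=\max_ig_i\le2n/\kappa$. By telescoping, $\tr(\Lambda^+-\Lambda^-)\le4g+\eps n/4\le\eps n/2$. Both $V^\dagger HV$ and $\Lambda$ lie between $\Lambda^-$ and $\Lambda^+$. Each is therefore within $\eps n/2$ of $\Lambda^-$ in trace norm.
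\end{proof}

\begin{corollary}\label{cor:tight}
Fix a spectrum $\lambda$. Let $T$ be the least query cost of a seeded circuit that succeeds in $\eps$-diagonalizing every block-encoded $H$ whose sorted eigenvalues are entrywise within $\eps/8$ of $\lambda$. Then the two bounds of Theorem~\ref{thm:intro-tight} hold.
\end{corollary}

\begin{proof}
The bottleneck of any such $H$ at scale $\eps/2$ is at most $\Phi_{\eps/4}(\lambda)$, which gives the upper bound. For the lower bound, round $\lambda$ toward zero to multiples of $\eps/8$. The result $\bar\lambda$ takes $O(1/\eps)$ values and satisfies $\Phi_{4\eps}(\bar\lambda)\ge\Phi_{5\eps}(\lambda)$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\subsection{An Eigenbasis for the \texorpdfstring{$k$}{k} Lowest Levels}

\begin{theorem}\label{thm:k}
For every block-encoded Hamiltonian $H$ and every $k\le n$, a unitary $V$ with $\|(HV-V\Lambda)\Pi_k\|\le\eps$ can be implemented with $\sqrt{nk}\cdot\poly$ queries. For $k\le n/2$, this task needs $\Omega(\sqrt{nk})$ queries in the worst case, even if the spectrum is known.
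\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:sort} with $\kappa=2\sqrt{nk}$ and precision $\eps'=\eps^2/16$. Then $g_i=0$ for $i\le k$. The matrix $A=V^\dagger HV-\Lambda^-$ satisfies $0\preceq A\preceq4I$ and $\Pi_kA\Pi_k\preceq2\eps'I$. So $\|A\Pi_k\|^2\le8\eps'$, and
\[
\|(HV-V\Lambda)\Pi_k\|=\|(A-\eps'I)\Pi_k\|\le\sqrt{8\eps'}+\eps'\le\eps .
\]
For the lower bound, let $H$ have $k$ eigenvalues $-1$ and $n-k$ eigenvalues $1$. The residual condition gives $\|(I-P(H))V\Pi_k\|\le\eps/2\le1/4$. Apply Proposition~\ref{prop:frame} with $i=k$ and $j=k+1$.
\end{proof}

\section{Discussion}

An approximate eigenbasis oracle can be built from the Hamiltonian alone, and its query cost is determined by the bottleneck of the spectrum, up to the factors in Corollary~\ref{cor:tight}. The results have two limitations. The polynomial factors are large, and we have not optimized them. Also, many-body Hamiltonians usually have exponentially thin spectral tails. For them, polynomial size gives~\eqref{eq:sort} and parts (ii) and (iii) of Theorem~\ref{thm:diag}, but it does not give ground states.

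We leave the following questions open.
\begin{itemize}
\item What is the optimal dependence on $\eps$?
\item Can a single circuit have both $\kappa\cdot\poly$ queries and $\kappa\cdot\poly$ gates?
\item Can several commuting Hamiltonians with a well-spread joint spectrum be diagonalized simultaneously by a polynomial-size circuit?
\end{itemize}

\appendix

\section{Proofs for Filtered Random Subspaces}\label{app:random}

Gaussian matrices have independent standard complex entries. We use two estimates.

First, for $0\le s<c$, the least singular value $\sigma$ of a $c\times(c-s)$ Gaussian matrix satisfies
\begin{equation}\label{eq:least}
\Pr[\sigma^2\le x]\le\frac{(cx)^{s+1}}{((s+1)!)^2}\le\left(\frac{e^2cx}{(s+1)^2}\right)^{s+1}.
\end{equation}
This follows by the method of~\cite{Ede88}. With $d=c-s$, the ordered squared singular values have density
\[
Z_{d,s}^{-1}\prod_{i<j}(x_i-x_j)^2\prod_ix_i^se^{-x_i},\qquad Z_{d,s}=\prod_{j=0}^{d-1}j!\,(j+s)! .
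\]
If $x$ is the smallest, bound each $(x_i-x)^2$ by $x_i^2$ and integrate out the others. The density of $x$ is then at most
\[
x^s\,\frac{Z_{d-1,s+2}}{Z_{d,s}}=\frac{c!\,x^s}{(d-1)!\,s!\,(s+1)!},
\]
and integration gives~\eqref{eq:least}.

Second, for fixed $A$, real diagonal $D$ and Gaussian $\Gamma$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:chevet}
\|A\Gamma D\|^2\le C\ln(2/\eta)\big(\|A\|^2\|D\|_F^2+\|A\|_F^2\|D\|^2\big).
\end{equation}
For real matrices this follows from~\cite[Propositions 10.1 and 10.3]{HMT11}. In the complex case, make $A$ real and diagonal by unitary invariance, and treat the real and imaginary parts of $\Gamma$ separately.

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $c=n-r$, and note that $c/(p+1)\ge1/2$. This settles the case $p=c$. Otherwise, write $\ran Q_r$ as the kernel of a Gaussian matrix $[\Gamma\ \ \Omega]$, where $\Gamma$ is $c\times m$ and $\Omega$ is $c\times(c-p)$. A vector $y=(y',y'')$ in the kernel has $y''=-\Omega^+\Gamma y'$, where $\Omega^+$ is the pseudoinverse. With $D=\diag(w_i^{-1/2})$, we get
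\begin{equation}\label{eq:kernel}
\|y\|^2\le\big(w_m^{-1}+\|\Omega^+\Gamma D\|^2\big)\sum_{i\le m}w_i|y_i|^2 .
\end{equation}
By interlacing, the $(l+1)$-th smallest singular value of $\Omega$ is at least the least singular value of $\Omega$ with its first $l$ columns deleted. Put $\mu=2(4/\eta)^{1/(p+1)}$. By~\eqref{eq:least}, the squares of these values are at least $(p+l+1)^2/(e^2\mu c)$ for all $l$, except with probability $\sum_{l\ge0}\mu^{-(p+l+1)}\le\eta/2$. Then
\[
\|\Omega^+\|^2\le\frac{e^2\mu c}{(p+1)^2},\qquad \|\Omega^+\|_F^2\le\frac{2e^2\mu c}{p+1}.
\]
Condition on $\Omega$, apply~\eqref{eq:chevet}, and substitute in~\eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balanced}]
Let $F_1\ge\dots\ge F_n$ be the eigenvalues of $F_{t,z}$. Write $\nu=\nu_{t,z}$, $L=1+\ln n$, and
\[
\nu_+=\sum_{i\ge r}F_i,\qquad \nu_-=\sum_{i<r}(1-F_i).
\]
Then $\nu\le\nu_++\nu_-$, and balance gives $\nu_+-\nu_-=\tr F_{t,z}-r+1\ge(1-\nu)/2$. Together these imply $3\nu_+\ge1+\nu_-$ and $4\nu_+\ge\nu+1$. Comparing $\nu_+$ with the harmonic series, we find $0\le p\le n-r$ with
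\begin{equation}\label{eq:choosep}
(p+1)F_{r+p}\ge\frac{\nu_+}L\ge\frac{\nu+1}{4L}.
\end{equation}
In particular, $\nu_-\le3L(p+1)$.

Apply Lemma~\ref{lem:overlap} with $m=r+p$ and $w_i=F_i/(1-F_i)$, the eigenvalues of $\Sigma_{t,z}$. We have $w_m\ge F_m$ and $\sum_{i\le m}w_i^{-1}\le(\nu_-+p+1)/F_m$. The expression in large parentheses is therefore at most
\[
\frac{3L+2}{(p+1)F_m}\le\frac{4L(3L+2)}{\nu+1}.
\]
So for some $\omega=O(\eta^{-2}L^2)$, we have $\|y\|^2\le\omega\frac{n-r}{\nu+1}\langle y,\Sigma_{t,z}y\rangle$ on $\ran Q_r$. Balance is preserved under $(H,z,r)\mapsto(-H,-z,n-r)$. The mirror argument thus gives $\|y\|^2\le\omega\frac r{\nu+1}\langle y,\Sigma_{t,z}^{-1}y\rangle$ on $\ker Q_r$. Passing to $\Sigma_{t,z'}=\sqrt{(n-r)/r}\,\Sigma_{t,z}$ turns both constants into $\omega\sqrt{r(n-r)}/(\nu+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $A$ project onto the eigenvectors with indices above $r+p$, and put $Y=\Pi_rU^\dagger AU\Pi_r$. We need $\|Y\|\le1-1/s$.

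For Haar random $U$, apply Lemma~\ref{lem:overlap} with all $w_i=1$ and failure probability $\eta/n$. Since $(n/\eta)^{1/(p+1)}\le e$, it gives $\|Y\|\le1-\sigma$ with $\sigma=\Omega(\rho^2/\ln(n/\eta))$. Hence $\E\tr Y^s\le ne^{-\sigma s}+\eta\le2\eta$.

The quantity $\tr Y^s$ is a sum of at most $n^{4s}$ entries of $U^{\otimes s}\otimes\overline U^{\otimes s}$, with coefficients of modulus at most $1$. By~\cite{BHH16}, local random circuits of size polynomial in $\log n$, $s$ and $\log(1/\xi)$ match the Haar expectation of this tensor to within $\xi$ in operator norm. With $\xi=\eta n^{-4s}$, such a circuit has $\E\tr Y^s\le3\eta$. Since $(1-1/s)^s\ge1/4$, Markov's inequality finishes the proof.
\end{proof}

\section{Proof of the Sorting Theorem}\label{app:sort}

We prove Theorem~\ref{thm:sort} in five steps. Put
\[
\bar J=2|X|+1\ge J,\qquad B=\frac{4\bar J(\beta+1)(1+2\beta+2\ln n)}{\gamma\zeta}=\kappa\cdot\poly,\qquad p_0=\lfloor n\sin^2\gamma\rfloor .
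\]
We invoke Lemma~\ref{lem:count} and the probabilistic statements of Section~\ref{sec:filtered} a total of $O(\bar J\beta\log B)$ times. Choose $\eta=\zeta/(C\bar J\beta\log B)$, so that they fail with total probability at most $\zeta/2$, and assume that none fails. Lines 1--3 do not use $U$, so $U$ is independent of the ranks and of the values $z$.

\subsection*{Step 1: The ranks resolve the spectrum}

We claim that whenever $r_{j-1}<i\le r_j$,
\begin{equation}\label{eq:resolve}
\lambda_{r_j+p_0}\le\lambda_{i+g_i}+3h,\qquad \lambda_{r_{j-1}+1-p_0}\ge\lambda_{i-g_i}-3h .
\end{equation}
The number $\tr F_{\beta,\beta x}$ is within $ne^{-\beta h}$ of the interval $[N(x-h),N(x+h)]$. By~\eqref{eq:angle} and the choice of $\beta$, this is an angular error of at most $\gamma/2$. So $\theta(N(x-h))-\gamma\le\hat\theta_x\le\theta(N(x+h))+\gamma$, and
\begin{align}
\theta(N(x-h))-4\gamma&\le\vartheta_x^-\le\theta(N(x+h))-\gamma,\label{eq:minus}\\
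\theta(N(x-h))+\gamma&\le\vartheta_x^+\le\theta(N(x+h))+4\gamma.\label{eq:plus}
\end{align}
By~\eqref{eq:angle} and~\eqref{eq:slack}, a point whose angle is within $4\gamma=1/(4\kappa)$ of $\theta(i-\frac12)$ is at distance less than $(g_i+1)/2\le g_i+\frac12$ from $i-\frac12$. So the points $i+g_i$ and $i-g_i-1$, when they lie in $[0,n]$, are at angular distance more than $4\gamma$ from $i-\frac12$.

The first claim is trivial if $i+g_i\ge n$. Otherwise, choose $x\in X$ with $\lambda_{i+g_i}\le x-h<\lambda_{i+g_i}+h$. Then $N(x-h)\ge i+g_i$, so~\eqref{eq:minus} gives $\vartheta_x^->\theta(i-\frac12)$. Thus $r_x^-\ge i$, and hence $r_x^-\ge r_j$. The right side of~\eqref{eq:minus} and the left side of~\eqref{eq:angle} give $r_x^-\le N(x+h)-p_0$. Therefore $\lambda_{r_j+p_0}\le x+h<\lambda_{i+g_i}+3h$.

The second claim is trivial if $i-g_i\le1$. Otherwise, choose $x\in X$ with $\lambda_{i-g_i}-h\le x+h<\lambda_{i-g_i}$. Then $N(x+h)\le i-g_i-1$, so~\eqref{eq:plus} gives $\vartheta_x^+<\theta(i-\frac12)$. Thus $r_x^+\le i-1$, and $r_{j-1}\ge r_x^+\ge N(x-h)+p_0$. Therefore $\lambda_{r_{j-1}+1-p_0}>x-h\ge\lambda_{i-g_i}-3h$.

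\subsection*{Step 2: The ranks are cheap}

Fix $t\le\beta$. Differentiation in $z$ gives $\partial_z\tr F_{t,z}=\nu_{t,z}$ and $|\partial_z\nu_{t,z}|\le\nu_{t,z}$. Hence
\begin{equation}\label{eq:nulip}
|\nu_{t,z}-\nu_{t,z'}|\le|\tr F_{t,z}-\tr F_{t,z'}| .
\end{equation}
For $0<r<n$, let $z_r$ solve $\tr F_{t,z_r}=r$, and write $\nu_r=\nu_{t,z_r}$. Then $|z_r|\le t+\ln n$. For $r\le n-2$, inequality~\eqref{eq:nulip} gives
\[
1=\int_{z_r}^{z_{r+1}}\nu_{t,z}\,dz\le(\nu_r+1)(z_{r+1}-z_r).
\]
Summing over $r$,
\[
\sum_{r=1}^{n-1}\frac1{\nu_r+1}\le1+2t+2\ln n .
\]
Given $\hat\theta_x$, each $\vartheta_x^\pm$ is uniform on an interval of length $\gamma$. On $[r-\frac12,r+\frac12]$ we have $\theta'\le1/\sqrt{r(n-r)}$. So $\Pr[r_x^\pm=r]\le1/(\gamma\sqrt{r(n-r)})$.

The expectation of $\sqrt{r(n-r)}/(\nu_r+1)$ at $r=r_x^\pm$, read as $0$ for $r\in\{0,n\}$, is therefore at most $(1+2\beta+2\ln n)/\gamma$. Sum over $x$, both signs and $t$, and apply Markov's inequality. Except with probability $\zeta/4$,
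\begin{equation}\label{eq:cheap}
\frac{\sqrt{r(n-r)}}{\nu_r+1}\le B\qquad\text{for all } r\in\{r_1,\dots,r_{J-1}\}\text{ and } t=0,\dots,\beta .
\end{equation}
By concavity, $\nu_r\le r(n-r)/n$, so $\nu_r+1\le3r(n-r)/n$. Together with~\eqref{eq:cheap}, this gives
\begin{equation}\label{eq:nularge}
\nu_r+1\ge n/(3B^2).
\end{equation}

We can now specify Line 3. Put $\gamma'=1/(16B)$. The map $z\mapsto\theta(\tr F_{t,z})$ is increasing, and the same concavity bound shows that its derivative is at most $1/4$. Bisect $[-t-\ln n,\,t+\ln n]$, comparing $\theta(r)$ with $\mathsf{Count}(t,z,\gamma'/2)$, until the interval has length at most $\gamma'$.

Throughout, the angle at the left endpoint is at most $\theta(r)+\gamma'/2$, and the angle at the right endpoint is at least $\theta(r)-\gamma'/2$. So the final left endpoint $z$ has angle within $\gamma'$ of $\theta(r)$. By~\eqref{eq:angle}, \eqref{eq:cheap} and~\eqref{eq:nularge}, we get $|\tr F_{t,z}-r|\le(\nu_r+1)/4$. Then~\eqref{eq:nulip} gives
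\begin{equation}\label{eq:found}
\nu_{t,z}+1\ge\tfrac34(\nu_r+1).
\end{equation}
In particular, $z$ is balanced. Lines 1--3 use $\kappa\cdot\poly$ queries.

\subsection*{Step 3: The exact iteration sorts}

Let $V_0=O_{\beta-1}\cdots O_0U$. By Proposition~\ref{prop:qr}, $V_0^\dagger E_j(\beta)V_0=\Pi_{r_j}-\Pi_{r_{j-1}}$.

Let $r>0$ be a selected rank. Lemma~\ref{lem:overlap} with unit weights gives $\|y\|^2\le W_0\sum_{i\le r+p_0}|y_i|^2$ on $\ran Q_r$, with $W_0=O(n^2\eta^{-2})$. This is trivial if $r+p_0\ge n$. For $\Sigma=e^{-\beta(H-\lambda_{r+p_0})}$, it follows that $\|y\|^2\le W_0\|\Sigma^{1/2}y\|^2$ on $\ran Q_r$. Equivalently, $\|\Sigma^{-1/2}P_r(\beta)\|^2\le W_0$, that is, $P_r(\beta)\preceq W_0\Sigma$. Together with the mirror argument, this yields
\[
e^{-\beta\lambda_{r_j+p_0}}E_j(\beta)\preceq W_0e^{-\beta H},\qquad e^{\beta\lambda_{r_{j-1}+1-p_0}}E_j(\beta)\preceq W_0e^{\beta H}.
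\]
Sum each inequality over $j$ and take the logarithm, which is operator monotone~\cite{Bha97}. We obtain
\[
\sum_j\lambda_{r_{j-1}+1-p_0}E_j(\beta)-\frac{\ln(JW_0)}\beta I\ \preceq\ H\ \preceq\ \sum_j\lambda_{r_j+p_0}E_j(\beta)+\frac{\ln(JW_0)}\beta I .
\]
Since $\ln(JW_0)=O(\ln(n\beta/(\eps\zeta)))$, the error term is at most $\eps/4$ when the constant in $\beta$ is large. Conjugate by $V_0$ and use~\eqref{eq:resolve} with $3h=\eps/2$. This shows that $V_0$ is a $(\kappa,3\eps/4)$-sorting unitary.

\subsection*{Step 4: Implementation and part (a)}

By Proposition~\ref{prop:balanced}, \eqref{eq:cheap} and~\eqref{eq:found}, each pair $(r_j,t)$ with $0<j<J$ has a known $z'$ for which $\Sigma_{t,z'}$ is $W$-adapted to $Q_{r_j}$, with $W=\kappa\cdot\poly$. Let $\xi=\eps/(C\beta\bar J)$. Proposition~\ref{prop:reflect} with $K=\Theta(W/\xi^2)$ block-encodes each $2P_{r_j}(t)-I$ to within $\xi$, using $\kappa\cdot\poly$ queries.

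Each $E_j(t)$ is half the difference of two such reflections. With a polynomial approximation to $e^{-H/2}/4$, we obtain a block-encoding of $\widetilde M_t/(4\bar J)$ for a matrix with $\|\widetilde M_t-M_t\|=O(\bar J\xi)$.

The unitary polar factors of invertible matrices $M$ and $M'$ differ by at most $2\|M-M'\|/(\sigma_{\min}(M)+\sigma_{\min}(M'))$~\cite{Li95}. So the polar factor $\widetilde O_t$ of $\widetilde M_t$ is within $O(\bar J\xi)$ of $O_t$. The unitary
\[
V=\widetilde O_{\beta-1}\cdots\widetilde O_0U
\]
is then within $\eps/8$ of $V_0$, and hence is a $(\kappa,\eps)$-sorting unitary. Theorem~\ref{thm:qsvt} implements each $\widetilde O_t$ with error $\delta/(2\beta)$ by $O(\bar J\log(\beta/\delta))$ uses of its block-encoding.

Lines 1--3 are run coherently on ancillas, and the later lines are controlled on their output. We set the error of $\mathsf{Count}$ so that, for a good seed, the component with any other output has norm at most $\delta/4$. Replacing the controlled operation by the one for the fixed output changes the state by at most $\delta/2$. After this replacement, the last line restores those ancillas exactly. The total error is at most $\delta$, and the number of queries is $\kappa\cdot\poly$.

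\subsection*{Step 5: Part (b)}

The Haar distribution was used only for the constant $W$ in Step 4 and the constant $W_0$ in Step 3. Let
\[
\rho=\min\{1/(16LB^2),\ \sin^2\gamma\},\qquad L=1+\ln n .
\]
If $\rho n<\ln(n/\eta)$, then $n\le\kappa^{O(1)}\poly$, and we compile the Haar random $U$ into $n^{O(1)}$ gates. Otherwise, take $U$ from Lemma~\ref{lem:design}, with $s=\kappa^{O(1)}\poly$.

Since $p_0+1\ge\rho n$, Step 3 holds with $W_0=s$. As $\kappa\le2n$, the bound on $\ln(JW_0)$ is unchanged.

For Step 4, inequalities~\eqref{eq:nularge} and~\eqref{eq:found} give $\nu_{t,z}+1\ge n/(4B^2)$. The integer $p$ in~\eqref{eq:choosep} therefore satisfies $(p+1)F_{r+p}\ge\rho n$. This forces both $p+1\ge\rho n$ and $F_{r+p}\ge\rho$. By Lemma~\ref{lem:design}, every $y\in\ran Q_r$ has
\[
\|y\|^2\le s\sum_{i\le r+p}|y_i|^2\le\frac s\rho\langle y,\Sigma_{t,z}y\rangle .
\]
With the mirror argument, $\Sigma_{t,z}$ is $(s/\rho)$-adapted to $Q_r$. So Step 4 applies with $z$ in place of $z'$ and $W=\kappa^{O(1)}\poly$.

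The remaining gates are those of $U^{\pm1}$, comparisons with $r_j$, amplitude estimation, Theorem~\ref{thm:qsvt}, and reversible polynomial-time computations of the parameters. There are $\kappa^{O(1)}\poly$ of them. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $H$ be a Haar random conjugate of $\Lambda$. For a fixed seed, let $Z(H)$ be the block of the circuit in which the ancillas start and end in $\ket0$. Let $f(H)$ be the least singular value of $P(H)Z(H)$ restricted to $\ran\Pi_i$. If the circuit implements $V$ with error $1/10$ and $\|(I-P(H))V\Pi_i\|\le1/4$, then $f(H)\ge1/2$. By averaging, we may fix a seed with
\begin{equation}\label{eq:mean}
\E f(H)\ge1/3 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Put $m=j-i$ and $L=2T+1$. Let $\mathcal K$ be the sum of the two given eigenspaces. Condition on $\mathcal K$ and on all other eigenspaces, in such a way that~\eqref{eq:mean} still holds. Then $H$ is determined by the projector $A$ onto the lower of the two eigenspaces, which is uniform of rank $m_a$ in $\mathcal K$.

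Changing $A$ to $A'$ changes $O(H)$ by at most $2\|A-A'\|$, and changes $P(H)$ by $\|A-A'\|$. Hence $f$ is $L$-Lipschitz in $A$ for the operator norm.

Fix a subspace $\mathcal S\subseteq\mathcal K$ of dimension $m+1$, with projector $\Pi_{\mathcal S}$. Fix also a projector $A_0$ of rank $m_a-m$ in $\mathcal K$ that is orthogonal to $\mathcal S$. For a Haar random unitary $R$ on $\mathcal K$ and a unit vector $x\in\mathcal S$, define
\[
A(x)=R(A_0+\Pi_{\mathcal S}-xx^\dagger)R^\dagger,\qquad Y_x=f(A(x)).
\]
Each $A(x)$ is uniformly distributed, so $\E Y_x\ge1/3$.

\emph{For every $R$, some $Y_x$ vanishes.}
The input depends only on $[x]\in\mathbb{CP}^m$. Over this space, $\ran P(H)$ is the direct sum of a trivial bundle and the orthogonal complement of the tautological line bundle. Its total Chern class is $(1-\alpha)^{-1}=1+\alpha+\dots+\alpha^m$, where $\alpha$ generates $H^2(\mathbb{CP}^m;\mathbb Z)$~\cite{MS74}. In particular, its $m$-th Chern class is nonzero.

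If all $Y_x$ were positive, the first $i$ columns of $P(H)Z(H)$ would be continuous, everywhere independent sections. The bundle has rank $j-1=i+m-1$. It would then be the sum of a trivial bundle and a bundle of rank $m-1$, so its $m$-th Chern class would vanish. This is a contradiction.

\emph{The increments of $Y$ are small.}
By Rademacher's theorem, $f$ is differentiable at almost every $A$. A tangent vector at $A$ has the form $\Delta+\Delta^\dagger$, where $\Delta$ maps $\mathcal K\cap\ker A$ to $\ran A$, and its norm is $\|\Delta\|$. By duality, the differential is $\Delta\mapsto\operatorname{Re}\tr(\Gamma^\dagger\Delta)$ for a matrix $\Gamma=\Gamma(A)$ with $\|\Gamma\|_1\le L$.

Up to a phase, any two unit vectors $x,x'\in\mathcal S$ are joined by a path $x(\tau)=x\cos\tau+x^\perp\sin\tau$ of length at most $\frac\pi2\|x-x'\|$, where $\langle x,x^\perp\rangle=0$. Along this path, $\dot A=-(uv^\dagger+vu^\dagger)$ with $u=R\dot x(\tau)$ and $v=Rx(\tau)$. Given $A(x(\tau))$, the vectors $u$ and $v$ are independent uniform unit vectors in spaces of dimensions $m_a$ and $m_b$.

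For even $p$, a coordinate of a uniform unit vector in $\C^d$ has $p$-th absolute moment $\binom{d+p/2-1}{p/2}^{-1}$. Its $L^p$ norm is thus at most $\sqrt{p/(2d)}$. The singular value decomposition of $\Gamma$ and Minkowski's inequality give $\|u^\dagger\Gamma v\|_{L^p}\le Lp/(2\sqrt{m_am_b})$. For each $\tau$, the point $A(x(\tau))$ is almost surely a point of differentiability. So we may integrate along the path, and we get
\[
\|Y_x-Y_{x'}\|_{L^p}\le\frac{Lp}{\sqrt{m_am_b}}\,\|x-x'\| .
\]

\emph{Chaining.}
Take $p=4(m+1)$ and fix a unit vector $x_0\in\mathcal S$. For $l\ge0$, the unit sphere of $\mathcal S$ has a $2^{-l}$-net of size at most $(3\cdot2^l)^{p/2}$. Link each net point to a nearest point of the previous net, or to $x_0$ if $l=0$. These links have length at most $2^{1-l}$.

The expected maximum of $M$ random variables is at most $M^{1/p}$ times their largest $L^p$ norm. Since $Y$ is continuous and vanishes somewhere,
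\[
\frac13\le\E Y_{x_0}\le\E\sup_x|Y_x-Y_{x_0}|\le\frac{Lp}{\sqrt{m_am_b}}\sum_{l\ge0}(3\cdot2^l)^{1/2}\,2^{1-l}=O\!\left(\frac{Lm}{\sqrt{m_am_b}}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\Phi=\Phi_{4\eps}(\lambda)>0$. Let $(i,j)$ attain the maximum in~\eqref{eq:bottleneck}, and put $m=j-i$. Replacing $H$ by $-H$ and reversing the columns if necessary, we may assume $j\le n+1-i$. This is free, because $O(-H)$ is obtained from $O(H)$ by one-qubit gates.

The ratio in~\eqref{eq:bottleneck} strictly decreases in $j$, so $\lambda_{j-1}<\lambda_j$. If $V$ $\eps$-diagonalizes $H$, the Davis--Kahan theorem~\cite[Chapter VII]{Bha97} gives
\[
\|(I-P(H))V\Pi_i\|\le\frac{\eps}{\lambda_j-\lambda_i}\le\frac14 .
\]

\textbf{Case 1}: $m\le j/(2d)$.
Some eigenvalue below $\lambda_j$ has multiplicity $m_a\ge(j-1)/d\ge j/(2d)\ge m$. Since $m\le(n+1-i)/2$, some eigenvalue at least $\lambda_j$ has multiplicity $m_b\ge(n+1-j)/d\ge(n+1-i)/(2d)$. Proposition~\ref{prop:frame} gives $T+1=\Omega(\Phi/d)$.

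\textbf{Case 2}: $m>j/(2d)$.
Then $\Phi\le2d\sqrt{n/j}$. Let $b$ have the largest multiplicity among the eigenvalues that are at least $\lambda_j$. Obtain $H_0$ from $H$ by changing the $j-1$ lowest eigenvalues to $b$. The $b$-eigenspace of $H_0$ has dimension at least $n/d$. Given $H_0$, the projector $P(H)$ is uniform of rank $j-1$ inside this eigenspace. So $\E[P(H)\mid H_0]\preceq(jd/n)I$.

The difference $O(H)-O(H_0)$ has norm at most $2$ and is supported on $\C^2\otimes\ran P(H)$. The hybrid argument~\cite{BBBV97}, comparing with the run on $H_0$, gives
\[
\E\|P(H)Z(H)\ket1\|\le(2T+1)\sqrt{jd/n}.
\]
The left side is at least $\E f(H)\ge1/3$. Hence $T+1=\Omega(\sqrt{n/(jd)})=\Omega(\Phi/d^{3/2})$.
\end{proof}

\end{document}
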